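# ROOM TO PASS, ROOM TO LEARN: WHAT RELIABILITY INFORMATION IS WORTH TO AN OPTIMAL FLEET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fleet can be told which of its robots are unreliable, or it can find out while it works. We ask how many tasks finding out costs in lifelong multi-agent path finding with cascading stalls, when both fleets plan optimally. The answer has a sharp geometric threshold. Let $k$ be the number of empty cells and $\ell$ the length of the longest isthmus, a one-lane passage with no detour. Over $T$ steps, up to factors polynomial in the instance parameters and $\log T$, the worst-case cost is $T$ when $k=0$, $T^{2/3}$ when $1\le k\le\ell$, and $\sqrt T$ when $k>\ell$. Removing a single robot can therefore change the exponent. The upper bounds hold on every connected map. The lower bounds hold on grids, even if the learner knows all reliabilities up to an exchange of two robots. In the middle regime every reliability is identifiable, but a test can require breaking up the rotation on which all useful work depends.

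## 1 INTRODUCTION

Imagine two identical warehouses, each run by an optimal planner. One planner receives a list of its robots' failure probabilities. The other must infer them from who moves and who stays. How far behind does the second warehouse fall?

Anonymous (2027) describes the feedback available to the second planner. A line of robots advancing into an empty cell reveals individual actuator outcomes, up to the first failure. A rotating cycle reveals only whether all its members succeeded. That paper characterizes the one-step values identifiable from this feedback, and finds that exact reliabilities help a fixed heuristic on one map and hurt it on another. It notes that these experiments do not measure the value of information to an optimal planner. That value cannot be negative. We ask *how large it can be, and which feature of the map controls it.*

The controlling feature is whether the fleet has more empty cells than its longest isthmus has cells. With no empty cell, the information can be worth **order $T$** tasks. With some empty cells, but no more than the isthmus length, it can be worth **order $T^{2/3}$**. One further empty cell brings its worth down to **order $\sqrt T$**. This threshold is classical in sliding-block puzzles, where it decides whether every arrangement is reachable (Kornhauser et al., 1984). Here it decides a statistical rate.

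The argument has three parts. **Continuation:** a stall can be retried and a move can be undone, which bounds the effect of one outcome on all future tasks. **Learning:** this bound gives a $T^{2/3}$ learner whenever there is an empty cell, and a $\sqrt T$ learner above the threshold. **Obstruction:** grid constructions show that none of the three exponents can be lowered.

## 2 A FLEET THAT HAS TO FIND OUT

**Motion.** We use the execution model of Anonymous (2027). The map is a connected simple graph $G$ with $N$ cells. It holds $n\ge1$ robots and $k=N-n$ vacancies. A *grid map* is an induced subgraph of the square grid.

At each step the planner gives every robot a target, either its own cell or a neighbor. Targets must be distinct, and two robots may not exchange cells. Robot $i$'s actuator works with probability $q_i$, independently over robots and steps.

The proposed movers split into disjoint cycles and paths that end at a vacancy. A robot on a path moves if its actuator works and so do all those ahead of it. A cycle moves if all its actuators work. The *dependency sets* of a proposal are the member sets of its cycles and the nonempty prefixes of its paths, counted from the vacancy. There are at most $n$ of them. For each dependency set $D$, the new positions reveal the indicator $Y_D$ that all of $D$ moved, and

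$$\mathbb E\,Y_D=Q_D(q):=\prod_{i\in D}q_i. \tag{1}$$

**Goals.** At the end of a step, each robot standing on its goal completes one task and is shown its next goal. Robot $i$'s successive goals form a Markov chain on a set $\Gamma_i$ of cells. These chains are independent of each other and of the actuators. We assume that the expected number of transitions from any cell of $\Gamma_i$ to any other is at most $H$.

Independent uniform goals satisfy this with $H=N$. A *shuttle*, which alternates between two cells, has $H=1$. We do not assume that a robot can physically reach its goals.

**The price of not knowing.** An *instance* specifies the map, the initial positions and goals, and the goal chains. The planner knows the instance, the horizon $T$, and a fixed floor $a\in(0,1)$ on reliabilities. It observes positions and goals, and it may randomize. There are no resets.

Let $J_T^q(\pi)$ be the expected number of tasks completed by policy $\pi$, and let $V_T^q=\max_\pi J_T^q(\pi)$. The price of not knowing $q$ is the minimax regret

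$$\mathcal R_T=\inf_\pi\ \sup_{q\in[a,1]^n}\ \big[V_T^q-J_T^q(\pi)\big]. \tag{2}$$

All constants, including those in $O(\cdot)$, may depend on $a$ and on nothing else. We write $p=(1+a)/2$.

## 3 COUNTING THE EMPTY CELLS

### 3.1 Slides are quick; rotations can be slow

A *slide* moves one robot into an adjacent vacancy. Retrying it until it succeeds takes at most $1/a$ steps in expectation. Retrying a *rotation* of $L$ robots can take $a^{-L}$ steps. It therefore matters whether slides can replace rotations.

An *isthmus* is a path whose edges are all bridges, whose vertices are all cut vertices, and whose interior vertices have degree two. Let $\ell(G)$ be the largest number of vertices in an isthmus, with $\ell(G)=1$ if there is none. For example, attaching a dead-end aisle of $j\ge1$ cells to a biconnected map gives $\ell(G)=j$.

**Fact 1** (Kornhauser et al., 1984; see also Nakamigawa & Sakuma, 2025, Section 1.2 and Theorem A)**.**

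*(a) If $G$ is not a cycle and $k>\ell(G)$, any two configurations are joined by slides.*

*(b) On any connected $G$, two configurations joined by slides are joined by $O(N^3)$ slides.*

### 3.2 Three prices

**Theorem 1** (The price of unknown reliabilities)**.** *There are constants $c,C>0$ with the following properties.*

*(i) Every instance and every $T\ge1$ satisfy*

$$\mathcal R_T\le\begin{cases}nT&\text{always},\\ C\,n^3\,T^{2/3}&\text{if }k\ge1,\\ C\,\big(n^3N^3\sqrt T+n^2H\big)\log(2nT)&\text{if }k>\ell(G).\end{cases}$$

*(ii) For each $k\ge0$ there are grid instances with $k$ vacancies, $\ell(G)=\max\{k,1\}$, and arbitrarily large $n$, such that for every $T\le\frac12p^{-(n-6)}$,*

$$\mathcal R_T\ge\begin{cases}cT-4&\text{if }k=0,\\ cT^{2/3}-k-4&\text{if }k\ge1.\end{cases}$$

*(iii) For each $k\ge1$ there is a two-robot grid instance with $k$ vacancies, $\ell(G)=1$, and $\mathcal R_T\ge c\sqrt T-2$ for every $T$.*

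*The instances in (ii) and (iii) use only shuttles. Their bounds hold even if the learner is told $q$ up to an exchange of two coordinates.*

In particular, the lower bounds survive exact knowledge of the fleet mean. They measure the value of knowing which robot is which.

**Corollary 1** (The exponent)**.** *For $k\ge0$ and $\ell\ge1$, consider all instances with $k$ vacancies and $\ell(G)\le\ell$. Let $\alpha(k,\ell)$ be the infimum of the $\alpha$ for which some polynomial $f$ gives $\mathcal R_T\le f(N,H)\,T^\alpha$ on all these instances and at all horizons. Then*

$$\alpha(k,\ell)=\begin{cases}1&k=0,\\ 2/3&1\le k\le\ell,\\ 1/2&k>\ell.\end{cases}$$

*The same holds when only grid maps are allowed.*

**Where the threshold comes from.** Above the threshold, slides can correct any configuration in polynomial expected time. The planner can act on a plausible guess and change course when the guess is refuted.

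At or below the threshold, useful work may have to wait for one unlikely rotation. Failed attempts say almost nothing about which robots should take part. With a vacancy, the planner can interrupt the attempts to test robots, and must balance testing against choosing badly. Without a vacancy, it may have no informative test at all. Appendices A–C give the full proofs.

## 4 LEARNING WHILE THE GOALS KEEP COMING

**Replay after a detour.** Undoing a move restores positions, but it does not restore goals. This causes no loss. A robot's task count is the length of the longest prefix of its goal sequence that occurs as a subsequence of its positions, and extra positions cannot shorten that prefix. After a detour, the planner can therefore resume any policy as though the detour had not happened. It loses only the elapsed time.

**Bound the continuation by repair time.** Suppose the planner optimizes for a vector $\theta$ when the truth is $q$. Replay shows that its error in valuing a proposal, *including all future tasks*, is at most

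$$n\sum_D\min\Big\{\Delta,\ \frac1{Q_D(\theta)}\Big\}\,\big|Q_D(q)-Q_D(\theta)\big|. \tag{3}$$

The sum runs over dependency sets, and $\Delta$ bounds the expected time to move between reachable configurations (Appendix A). Each term in the minimum gives a learner.

**Test, then commit.** The second term cancels the rarity of a rotation against its importance, leaving a relative error. Planning optimally for $\theta$ consequently loses at most $4n^2T\|\log q-\log\theta\|_1$ tasks on any map. One vacancy is enough to test every robot alone. About $T^{2/3}$ trials per robot give the middle bound of Theorem 1.

**Guess optimistically and rarely switch.** Above the threshold, $\Delta=O(N^3)$. The first term in (3) then asks only for small absolute errors on the dependency sets actually used. Our second learner fits all observed bits $Y_D$ and follows the most productive vector consistent with them. After a short initial test, the exponentially many products are controlled by one $n$-dimensional quadratic form. No dependency set has to recur.

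If rotations are forbidden to both planners, Fact 1(b) gives $\Delta=O(N^3)$ on every map. The same proofs then give exponent $1/2$ for every $k\ge1$. The middle regime is thus caused entirely by rotations.

## 5 WHY ONE MISSING CELL MAKES INFORMATION EXPENSIVE

```
   k = 2                   k = 0

   o o o c o . .           o o c * *
   o       o               o     * *
   o       o               o       o
   o 2     o               o 2     o
   1 o o o o               1 o o o o
```

Figure 1: **Which robot should sit out?** The ring instances with side $d=4$. Dots are vacancies and blank space is obstacle. The courier `c` cannot work until the ring rotates. The rotation can omit robot 1 or robot 2, one of which is weaker. The courier and the robots marked `*` never fail.

**The ring.** Fix $d\ge4$. Take the boundary cells of $\{0,\dots,d\}^2$ and add $(1,1)$. Robots 1 and 2 start at $(0,0)$ and $(1,1)$. Complete the instance in one of two ways.

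- *If $k\ge1$,* put $u_j=(d+j,d)$ and add the aisle $u_1,\dots,u_k$. The aisle starts empty and all other cells are occupied. A *courier* starts at $(d-1,d)$ and has goals $u_k,u_{k-1},u_k,\dots$. Every other robot has goals $u_k,(0,0),u_k,\dots$. The courier is *perfect*, meaning that its reliability is one.
- *If $k=0$,* add $(d-1,d-1)$ and occupy every cell. The courier starts at $(d-2,d)$ and has goals $(d-1,d),(d,d),(d-1,d),\dots$. Every other robot shuttles between $(d,0)$ and $(0,d)$, beginning with a goal it does not occupy. The courier and the four robots in the upper square $\{d-1,d\}^2$ are perfect.

One of robots 1 and 2 is *weak*, with reliability $(1-\epsilon)p$. The other has reliability $p$. The $n_0\ge n-7$ remaining robots have reliability $\rho$, chosen so that

$$p\,\rho^{n_0}=Q:=\frac1{2T}. \tag{4}$$

For the horizons in Theorem 1(ii), we have $\rho\in[p,1]$.

**Attempting and testing exclude each other.** In the aisle instance, the robot at the entrance $u_0$ stands between the courier and its goals. Slides cannot get it out of the way. Whenever it returns to the entrance, all the vacancies are behind it. Only a rotation of the full ring removes it, and no other robot can move while that rotation is attempted.

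Identifying the weak robot takes about $\epsilon^{-2}$ steps away from these attempts. Each such step costs a constant number of expected tasks. Omitting the wrong robot costs about $\epsilon T$ tasks. The two costs meet at $\epsilon=T^{-1/3}$.

In the full instance, the only other moves are rotations of the two corner squares. These treat robots 1 and 2 alike, so even a constant $\epsilon$ stays hidden. Proposition 6 proves both claims against arbitrary policies.

**One robot fewer.** Fix $k\ge1$ and take the smallest ring allowed for horizon $T$. It has $O(\log T)$ cells and price of order at least $T^{2/3}$. Remove any one robot, leaving the map and the other goals unchanged. There are now $k+1>\ell(G)$ vacancies, and the price is at most $\sqrt T$ times a power of $\log T$.

## 6 RELATED WORK

**The cost of information.** The rates $\sqrt T$, $T^{2/3}$ and $T$ are those of finite partial monitoring (Bartók et al., 2014), where $T^{2/3}$ also comes from paying for informative actions. That classification concerns a fixed game without state. Prefix feedback with product rewards is studied in combinatorial cascading bandits (Kveton et al., 2015), again without state.

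For Markov decision processes, square-root regret is known with factors depending on the diameter or bias span. This covers tabular models (Jaksch et al., 2010) and general model classes (Chen et al., 2022; He et al., 2024). On the ring, both quantities are at least of order $T$, so those bounds are vacuous. Our $T^{2/3}$ bound depends on neither.

Our square-root learner follows the optimistic template of those works. It uses least-squares confidence sets as in Russo & Van Roy (2013), determinant doubling as in Abbasi-Yadkori et al. (2011), and a warm-up of the kind used for logistic bandits (Faury et al., 2022). The value comparison is a simulation-lemma argument (Kearns & Singh, 2002), and the lower bounds use the standard two-hypothesis method (Lattimore & Szepesvári, 2020). What we add is the reduction to fleet geometry and the constructions that make its threshold sharp.

**Motion in crowded maps.** The isthmus obstruction is due to Kornhauser et al. (1984). Yu & Rus (2015) analyze reachability when rotations are allowed, and Agarwal (2026) gives the number of vacancies needed to reach every goal in the lifelong setting. Both ring instances meet Agarwal's condition, so their high price is not caused by unreachable goals.

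Ma et al. (2017) plan with known delay probabilities, and Kita et al. (2023) update travel-time estimates online. The closest work is Anonymous (2027), which supplies the feedback law (1) and a rank criterion for identifiability. It also writes the sensitivity of a value to one reliability as an exposure probability times a continuation difference. Inequality (3) controls such differences for optimal values. The rank criterion can be met whenever $k\ge1$, so identifiability does not distinguish the $T^{2/3}$ and $\sqrt T$ regimes.

## 7 CONCLUSION AND LIMITATIONS

The first empty cell lets a fleet test its robots. Having more empty cells than the longest isthmus lets it recover quickly from acting on a wrong guess. These two changes lower the worst-case price of unknown reliabilities from $T$ to $T^{2/3}$, and then to $\sqrt T$.

The exponents are worst cases over classes of instances, with polynomial prefactors. They do not classify individual maps. On a fixed instance with a vacancy, Proposition 5 gives regret of order at most $\sqrt T\log T$, with a possibly exponential constant. Some restriction on the horizon in Theorem 1(ii) is therefore necessary.

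Our learners plan exactly and are not computationally efficient. The polynomial factors are not optimized and give no useful numerical bound at the scale of the experiments in Anonymous (2027). The threshold also does not explain the heuristic's reversal reported there. Finally, we assume known goal chains and independent, stationary failures.

## A PROOFS OF THE CONTINUATION BOUNDS

Let $\mathcal X$ be the set of configurations reachable from the initial one by slides and rotations. Every realized step is a composition of these moves, and each move can be reversed by the same robots. Give a slide length $1/a$ and a rotation of $L$ robots length $a^{-L}$. Let $\Delta$ be the resulting diameter of $\mathcal X$. By retrying moves, the fleet can travel between any two members of $\mathcal X$ in expected time at most $\Delta$, under any vector in $[a,1]^n$.

A state is a pair $s=(x,g)\in\mathcal X\times\prod_i\Gamma_i$. Write $V_m^\theta(s)$ for the optimal expected task count in $m$ steps under reliabilities $\theta$. Write $W_m^\theta(y,g)$ for the corresponding value on arrival at $y$, before the goals $g$ are checked. It includes the tasks completed on arrival. Then

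$$V_{m+1}^\theta(x,g)=\max_P\ \mathbb E_\theta\big[W_m^\theta(y,g)\big], \tag{5}$$

where $y$ is the outcome of proposal $P$. We call a maximizing proposal *$\theta$-optimal*.

### A.1 Replay

A *routine* is a rule for choosing proposals, and for stopping, that ignores goals.

**Proposition 1** (Replay)**.** *Fix the reliabilities.*

*(a) Suppose a routine takes the fleet from $y$ to $y'$ in $\sigma$ steps. Let $\pi$ be an $m$-step policy for state $(y',g)$, possibly chosen from the routine's observations. From $(y,g)$, a planner can run the routine and then replay $\pi$, losing at most $n\mathbb E\sigma$ expected tasks relative to $\pi$ over $m$ steps. Replay needs no knowledge of the reliabilities. Moreover,*

$$V_m(y',g)\le V_m(y,g)+n\mathbb E\sigma,\qquad W_m(y',g)\le W_m(y,g)+n\mathbb E\sigma.$$

*(b) For any goal vectors $g,g'$, we have $V_m(y,g')\le V_m(y,g)+nH$.*

*Proof.* Task completion matches a robot's goals greedily against its end-of-step positions. By induction, greedy matching places each goal no later than any other order-preserving matching does. The task count is therefore the length of the longest goal prefix that is a subsequence of the position sequence.

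(a) After the routine, start a simulated fleet at $(y',g)$. Let it read the physical goal sequences from their beginning at $g$. Execute the proposals that $\pi$ makes for it, and give it the physical outcomes.

Its position sequence is a suffix of the physical one. Each physical task count is therefore at least the simulated count at all times. In particular, every goal that the simulation needs has already been revealed. The routine is independent of the goal sequences and later actuator draws are fresh, so the simulation has the correct law.

After $\sigma+m$ physical steps, the physical total is at least the simulated $m$-step total. The last $\sigma$ steps contain at most $n\sigma$ tasks. This proves the first claim, and taking $\pi$ optimal gives the inequality for $V_m$. For $W_m$, include the arrival positions in both sequences. The simulated sequence is still a suffix of the physical one.

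(b) Let the physical state be $(y,g)$. For each robot, privately sample its goal chain from $g_i'$ until it first reaches $g_i$, after $h_i$ transitions. Give a simulated robot the first $h_i$ sampled goals, followed by the physical goal sequence. By the strong Markov property, this is a goal chain started at $g_i'$.

Run an optimal policy for the simulated state $(y,g')$, with positions shared by the two fleets. By the subsequence description, robot $i$'s physical count is always at least its simulated count minus $h_i$. Hence every physical goal that the simulation needs has been revealed. The expected loss is at most $\sum_i\mathbb Eh_i\le nH$. □

### A.2 Sensitivity of one proposal

**Proposition 2** (Continuation sensitivity)**.** *Fix $q,\theta\in[a,1]^n$, a state $(x,g)$, a proposal, and $m\ge0$. Put $W=W_m^\theta(\cdot,g)$. Then $|\mathbb E_qW-\mathbb E_\theta W|$ is at most the expression in (3).*

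*Proof.* The components of the proposal have independent outcomes. Change their laws from $\theta$ to $q$ one at a time, conditioning on the outcomes of the others.

For a path with prefixes $D_1\subset\dots\subset D_L$, let $y^j$ be the configuration in which exactly $D_j$ has moved, and $y^0$ the one in which no member has. The conditional expectation under $q$ is

$$W(y^0)+\sum_{j=1}^LQ_{D_j}(q)\,\big[W(y^j)-W(y^{j-1})\big].$$

A cycle gives the same formula with one term.

The configurations $y^{j-1},y^j\in\mathcal X$ differ by a slide of one member of $D_j$, or by the rotation of $D_j$. Under $\theta$, retrying this move or its reverse takes at most $1/Q_{D_j}(\theta)$ expected steps. There is also a route taking at most $\Delta$ expected steps. Proposition 1(a), applied in both directions, gives

$$|W(y^j)-W(y^{j-1})|\le n\min\{\Delta,1/Q_{D_j}(\theta)\}.$$

Subtract the expectations under $q$ and $\theta$, and sum over components. □

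### A.3 Planning with the wrong vector

Let $r_t$ be the number of tasks completed in step $t$, and $s_t$ the state after it. Define

$$\xi_t(\theta)=r_t+V_{T-t}^\theta(s_t)-V_{T-t+1}^\theta(s_{t-1}).$$

Let $\mathcal F_t$ contain the past and the proposal for step $t$. By (5),

$$\mathbb E_q[\xi_t(\theta)\mid\mathcal F_t]\le\mathbb E_qW_{T-t}^\theta-\mathbb E_\theta W_{T-t}^\theta, \tag{6}$$

with equality if the proposal is $\theta$-optimal.

**Proposition 3** (Loss from a wrong vector)**.** *If $\pi_\theta$ always makes $\theta$-optimal proposals, then*

$$V_T^q-J_T^q(\pi_\theta)\le4n^2T\,\|\log q-\log\theta\|_1.$$

*Proof.* Let $\delta$ be this norm. If $\delta>1$, the trivial bound $nT$ suffices. Otherwise $|Q_D(q)/Q_D(\theta)-1|\le e^\delta-1\le2\delta$ for every $D$, so (3) is at most $2n^2\delta$.

We have $\sum_t\xi_t(\theta)=\sum_tr_t-V_T^\theta$. Applying (6) to a $q$-optimal policy gives $V_T^q\le V_T^\theta+2n^2\delta T$. Applying its equality case to $\pi_\theta$ gives $J_T^q(\pi_\theta)\ge V_T^\theta-2n^2\delta T$. □

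## B THE TWO LEARNERS

### B.1 Testing with one vacancy

Assume $k\ge1$. The *test routine with $b$ trials* treats the robots in turn. For robot $i$, it takes a shortest path to a nearest vacancy and slides the intervening robots one cell along it. This gives $i$ an empty neighbor. For $b$ steps it proposes only that $i$ cross that edge, in whichever direction is available. It then restores the starting configuration.

Preparation and restoration use at most $2n$ slides per robot. The expected duration is therefore at most $n(b+2n/a)$. The routine observes $b$ independent Bernoulli$(q_i)$ outcomes for each robot. Let $\widehat q_i$ be their mean, clipped to $[a,1]$. Clipping does not increase the error, and

$$|\log\widehat q_i-\log q_i|\le|\widehat q_i-q_i|/a. \tag{7}$$

**Proposition 4** (Test, then commit)**.** *If $k\ge1$, then $\mathcal R_T\le6n^3T^{2/3}/a$.*

*Proof.* Run the test routine with $b=\lceil T^{2/3}\rceil$, then replay $\pi_{\widehat q}$ from the initial state. A Bernoulli variance is at most $1/4$, so (7) gives $\mathbb E\|\log\widehat q-\log q\|_1\le n/(2a\sqrt b)$. By Propositions 1(a) and 3, the regret is at most

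$$n^2b+\frac{2n^3}a+\frac{2n^3T}{a\sqrt b}\le\frac{6n^3T^{2/3}}a.\qquad\square$$

### B.2 Learning from all the motion

**Proposition 5** (Square-root regret)**.** *Let $\Lambda=\log(2nT)$. If $k\ge1$, then*

$$\mathcal R_T=O\big((n^3\Delta\sqrt T+n^2H+n^4)\,\Lambda\big).$$

*Proof.* **Long-run throughput.** Put $B=n(\Delta+H)$. By Proposition 1, the values of $V_m^\theta$ at any two states differ by at most $B$. The sequence $\max_sV_m^\theta(s)$ is subadditive in $m$, and $\min_sV_m^\theta(s)$ is superadditive. By Fekete's lemma they have a common growth rate $\lambda(\theta)\in[0,n]$, and $m\lambda(\theta)$ lies between them. Hence

$$|V_m^\theta(s)-m\lambda(\theta)|\le B\quad\text{for all }m,s,\theta. \tag{8}$$

In particular, $\lambda$ is continuous, being a uniform limit of continuous functions.

**Warm-up.** Run the test routine with $b=\lceil(n/a)^2\Lambda/2\rceil$. By Hoeffding's inequality and (7), with probability at least $1-1/T$,

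$$q\in\Theta:=\{\theta\in[a,1]^n:\|\log\theta-\log\widehat q\|_1\le1\}.$$

Then replay the $T$-step policy described below. The warm-up costs $O(n^4\Lambda)$ tasks, and its failure event costs at most $n$. For the rest of the proof, fix $\widehat q$ with $q\in\Theta$ and count steps from the start of the replay.

Set $\phi_D=Q_D(\widehat q)\mathbf 1_D$, where $\mathbf 1_D$ is the incidence vector of $D$. On $\Theta$, each $Q_D$ is within a factor $e$ of $Q_D(\widehat q)$. For $\theta\in\Theta$ and $w=\log\theta-\log q$, the mean value theorem gives

$$e^{-1}|\phi_D^\top w|\le|Q_D(\theta)-Q_D(q)|\le e\,|\phi_D^\top w|. \tag{9}$$

**The policy.** Below, $\sum_{\le t}$ runs over the dependency sets of steps $1,\dots,t$, with multiplicity. It has at most $nt$ terms. Define

$$L_t(\theta)=\sum_{\le t}(Y_D-Q_D(\theta))^2,\qquad M_t=I+\sum_{\le t}\phi_D\phi_D^\top,$$

$$\beta=3+n\log\big(T(n^2T+1)^n\big),\qquad\Theta_t=\Big\{\theta\in\Theta:L_t(\theta)\le\min_\Theta L_t+\beta\Big\}.$$

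Note that $\beta=O(n^2\Lambda)$. The policy works in epochs. An epoch beginning after step $u$ chooses $\theta\in\Theta_u$ maximizing $\lambda$. It makes $\theta$-optimal proposals for the remaining horizon. It ends at the first step $v$ with $\det M_v>2\det M_u$, or at step $T$.

Since $\det M_T\le(\operatorname{tr}M_T/n)^n\le(1+nT)^n$, the number of epochs is at most $K=1+n\log_2(1+nT)=O(n\Lambda)$.

**Confidence.** For fixed $\theta\in[0,1]^n$, write $z_D=Q_D(\theta)-Q_D(q)$ and

$$S_t(\theta)=\sum_{\le t}z_D^2,\qquad U_t=\sum_{\le t}z_D\,(Y_D-Q_D(q)).$$

Then $L_t(\theta)-L_t(q)=S_t(\theta)-2U_t$.

Given the past and the proposal, a step's increment of $U_t$ has mean zero. It lies in an interval of length $\sum_D|z_D|\le(n\sum_Dz_D^2)^{1/2}$, regardless of dependence among that step's bits. Hoeffding's lemma shows that $\exp(2U_t/n-S_t(\theta)/(2n))$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$,

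$$2U_t\le S_t(\theta)/2+n\log(1/\delta)\quad\text{for all }t\le T.$$

Take a union bound over the grid of spacing $1/(n^2T)$ in $[0,1]^n$. Rounding $\theta$ to this grid changes each $Q_D$ by at most $1/(nT)$. It therefore changes each of $L_t$ and $S_t$ by at most $2$. Thus, on an event $\mathcal E$ of probability at least $1-1/T$,

$$L_t(\theta)-L_t(q)\ge S_t(\theta)/2-\beta\quad\text{for all }\theta\text{ and }t\le T.$$

On $\mathcal E$, we have $q\in\Theta_t$, and every $\theta\in\Theta_t$ satisfies $S_t(\theta)\le4\beta$.

**Prediction error.** Work on $\mathcal E$. Consider an epoch with steps $u+1,\dots,v$, vector $\theta$, and $w=\log\theta-\log q$. Since $\|w\|_2\le2$, (9) gives $w^\top M_uw\le4+4e^2\beta$.

The eigenvalues of $M_u^{-1/2}M_{v-1}M_u^{-1/2}$ are at least one, and their product is at most two. Hence $M_{v-1}-M_u\preceq M_u$. Use (9) again, and bound the last step's contribution by $n$. The sum of $z_D^2$ over the epoch is at most

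$$e^2\,w^\top(M_{v-1}-M_u)w+n\le e^2(4+4e^2\beta)+n=O(\beta).$$

Evaluate each $z_D$ at the vector in force at its step. Cauchy–Schwarz gives

$$\sum_{\le T}|z_D|\le\sqrt{nT\cdot K\cdot O(\beta)}=O(n^2\sqrt T\Lambda).$$

Off $\mathcal E$ this sum is at most $nT$, so its expectation has the same order.

**Task count.** Let $\theta_t$ be the vector in force at step $t$. The equality case of (6) and Proposition 2 give

$$\mathbb E\sum_t\xi_t(\theta_t)\ge-n\Delta\,\mathbb E\sum_{\le T}|z_D|\ge-O(n^3\Delta\sqrt T\Lambda).$$

Telescoping within each epoch and applying (8) gives

$$\sum_tr_t\ge\sum_t\xi_t(\theta_t)+\sum_t\lambda(\theta_t)-2KB.$$

On $\mathcal E$ we have $\lambda(\theta_t)\ge\lambda(q)$, so $\mathbb E\sum_t\lambda(\theta_t)\ge T\lambda(q)-n$. Finally, $V_T^q\le T\lambda(q)+B$ by (8). Combining these bounds and adding the warm-up cost proves the claim. □

## C PROOFS OF THE LOWER BOUNDS

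Each construction compares two hypotheses. Under hypothesis $i\in\{1,2\}$, robot $i$ has reliability $(1-\epsilon)p$ and robot $3-i$ has reliability $p$. All other reliabilities agree. We take $\epsilon\le\epsilon_0:=\min\{1/8,1-p\}$, so both values lie in $[a,p]$.

Fix any policy. Write $\mathbb E_i$ and $R_i$ for its expectation and regret under hypothesis $i$. The Bernoulli relative entropy satisfies

$$\operatorname{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}. \tag{10}$$

Only two actuator laws differ between the hypotheses. By data processing, one step therefore contributes at most $\kappa\epsilon^2$ to the relative entropy of the observed history, where $\kappa=2/(a(1-p))$.

### C.1 The ring

**Proposition 6** (Paying to test)**.** *The instances of Section 5 satisfy Theorem 1(ii).*

*Proof.* For $k=0$ the map is biconnected. For $k\ge1$ its cut vertices are $u_0,\dots,u_{k-1}$, and they form an isthmus. Thus $\ell(G)=\max\{k,1\}$.

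**Attempts.** Every cycle of the map is either a corner square or a *long cycle* around the ring. A long cycle omits one of $(0,0),(1,1)$. When $k=0$, it also omits one of $(d,d),(d-1,d-1)$.

Call a step an *attempt* if it proposes a long cycle while the aisle is empty. For $k=0$ the aisle condition is vacuous. In an attempt, all cells outside the aisle are occupied. An omitted robot has only cycle cells as neighbors, so it cannot move. The observation is a single bit. Let $\tau$ be the first successful attempt, or $\infty$ if there is none.

The product of all reliabilities is $(1-\epsilon)pQ$, and every robot except the weak one has reliability at least $p$. For $k=0$, only the squares move before step $\tau$, so until then the upper square holds only perfect robots. This gives two facts about attempts up to and including step $\tau$:

- An attempt succeeds with probability $Q$ if it omits the weak robot, and with probability at most $(1-\epsilon)Q$ otherwise.
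- An attempt omits at most one of robots 1 and 2.

At any time, an attempt omits at most two robots and succeeds with probability at most $Q/p\le2Q$. The expected number of successful attempts in $T$ steps is therefore at most one.

**Work waits for an attempt to succeed.** We claim that the courier completes no task before step $\tau$, and that the other robots complete at most four tasks in total in expectation.

For $k=0$, the courier starts outside both squares and cannot move before step $\tau$. The other robots' goal cells also lie outside both squares. They therefore complete at most two tasks per successful attempt, and none at other steps.

For $k\ge1$, at least one of the $k+1$ cells $u_0,\dots,u_k$ is occupied. Call the occupant with the largest cell index the *deepest* robot. Decompose a realized step into its rotations followed by its slides.

A slide cannot change which robot is deepest. Robots cannot pass in the aisle. If the deepest robot is at $u_0$, the aisle holds all $k$ vacancies, so that robot cannot slide into the ring. A rotation can move the deepest robot only if it is at $u_0$ and the cycle is long. The step is then a successful attempt.

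The courier is not initially deepest, and it must be deepest to reach its first goal $u_k$. This proves the first half of the claim. Between successful attempts, only the deepest robot can visit $u_k$, and it cannot visit $(0,0)$. Each such period therefore contains at most one non-courier completion at $u_k$. Each non-courier completion at $(0,0)$ follows a distinct one at $u_k$. The expected total is at most $2(1+1)=4$.

It follows that every policy completes at most $\mathbb E(T+1-\tau)^++4$ expected tasks.

**The informed planner.** This planner repeats the attempt that omits the weak robot and moves the courier to the right. It succeeds at a geometric time $\tau^*$ with parameter $Q$.

For $k\ge1$, the courier then walks $k$ steps down the aisle and completes one task per step from its arrival. For $k=0$, the courier has just completed a task, and the upper square holds four perfect robots. Rotating that square back and forth completes one task per step. Put $F_j=\mathbb E(j+1-\tau^*)^+$. In both cases $V_T^q\ge F_T-k$.

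**The cost of a lower success probability.** We have $F_0=0$ and $F_j=Qj+(1-Q)F_{j-1}$. Let $\eta_t$ be the conditional probability, given the past and the proposal, that step $t$ is a successful attempt. With $j=T+1-t$, telescoping $\mathbf 1\{\tau\ge t\}F_j$ gives

$$F_T-\mathbb E(T+1-\tau)^+=\sum_{t=1}^T\mathbb E\big[\mathbf 1\{\tau\ge t\}(Q-\eta_t)(j-F_{j-1})\big].$$

Since $F_{j-1}\le j\Pr(\tau^*\le j)\le j^2Q\le j/2$, every term is nonnegative. For $t\le T_0:=\lceil T/2\rceil$, the last factor is at least $T/4$.

Among the steps $t\le\min\{\tau,T_0\}$, let $X$ count those that are not attempts. Let $Z_i$ count the attempts that do not omit robot $i$. Because $QT/4=1/8$,

$$R_i\ge\tfrac18\,\mathbb E_i[X+\epsilon Z_i]-k-4. \tag{11}$$

Also $X+Z_1+Z_2\ge\min\{\tau,T_0\}$ and $\Pr(\tau\le T_0)\le T_0Q\le1/2$. Hence

$$\mathbb E_1[X+Z_1+Z_2]\ge T_0/2. \tag{12}$$

**Information.** Let $\mathrm{KL}$ be the relative entropy of hypothesis 1 with respect to hypothesis 2, for the history stopped at $\min\{\tau,T_0\}$.

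For an attempt in this history, both success probabilities are at most $Q\le1/2$. The smaller is at least $1-\epsilon$ times the larger. By (10), the attempt contributes at most $4\epsilon^2Q$. All attempts together contribute at most $2\epsilon^2\le1/32$.

For $k=0$, the remaining steps contribute nothing. They only rotate squares, and robots 1 and 2 are in the same square throughout. The chain rule therefore gives

$$\mathrm{KL}\le\tfrac1{32}+\mathbf 1\{k\ge1\}\,\kappa\epsilon^2\,\mathbb E_1X.$$

Take $\epsilon=\epsilon_0$ if $k=0$, and $\epsilon=\epsilon_0T^{-1/3}$ if $k\ge1$. If $k\ge1$ and $\mathbb E_1X\ge1/(16\kappa\epsilon^2)$, then (11) already gives $R_1\ge cT^{2/3}-k-4$.

In every other case $\mathrm{KL}\le1/8$. Pinsker's inequality bounds the total variation distance by $1/4$, so $\mathbb E_2Z_2\ge\mathbb E_1Z_2-T_0/4$. By (11) and (12),

$$R_1+R_2\ge\frac\epsilon8\Big(\frac{T_0}2-\frac{T_0}4\Big)-2(k+4)\ge\frac{\epsilon T}{64}-2(k+4).$$

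Substituting the two choices of $\epsilon$ proves both bounds. □

### C.2 Two robots and a shared cell

**Proposition 7** (More space does not beat $\sqrt T$)**.** *Theorem 1(iii) holds.*

*Proof.* **The instance.** Take the first $k$ cells of the list $(0,0),(0,1),(1,0),(1,1),(2,0),(2,1),\dots$. Add the leaves $(-1,0)$ and $(0,-1)$, both adjacent to $o=(0,0)$. Every bridge ends in a leaf, so $\ell(G)=1$. One robot starts on each added leaf. It shuttles between $o$ and that leaf, with first goal $o$.

Call an entry to $o$ or an exit from $o$ a *crossing*. Every completed task requires its own crossing.

**A potential.** Put $p'=(1-\epsilon)p$ and

$$\lambda=\frac{2p(1+p')}{2+p(1-p')},\qquad\mu=\frac{4p'-2p+2pp'}{2+p(1-p')}.$$

Then $\mu\ge0$ and $\lambda-\mu\ge4(p-p')/3\ge\epsilon/2$.

Define a potential to be $0$ when $o$ is empty, $h_+=\lambda/p-1$ when the strong robot occupies $o$, and $h_-=\mu/p'-1$ when the weak robot does. Both values lie in $[-1,1]$. Substitution gives

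$$p(1+h_+)=\lambda,\qquad p'(1+h_-)=\mu,\qquad p(1-h_++\mu)=p'(1-h_-+\lambda)=\lambda.$$

The *drift* of a proposal is its expected number of crossings plus its expected change in potential. These identities give:

| State of $o$ | Proposal | Drift |
|---|---|---|
| empty | the strong robot enters | $\lambda$ |
| empty | the weak robot enters | $\mu$ |
| occupied | the occupant leaves and the other robot follows it into $o$ | $\lambda$ |
| occupied | the occupant leaves and nobody follows | at most $\lambda$ |
| either | no crossing | $0$ |

For the fourth row, the exit probability is at most the occupant's reliability, and $1\pm h_+$ and $1\pm h_-$ are nonnegative.

An informed planner uses only the first and third rows, sending each departing robot to its own leaf. Every crossing then completes a task, so $V_T^q\ge\lambda T-1$.

Call a step *open* if no robot is proposed to leave $o$. Let $Z_i$ count the open steps in which robot $3-i$ is not proposed to enter $o$. Under hypothesis $i$, these steps have drift at most $\mu$. Hence

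$$R_i\ge\tfrac\epsilon2\,\mathbb E_iZ_i-2. \tag{13}$$

**The choice recurs.** Let $Z$ count all open steps, so $Z_1+Z_2\ge Z$. The first step is open. A step that is not open leaves $o$ empty with probability at least $\nu=a^2(1-p)$, and the following step is then open. Thus

$$\mathbb E_1Z\ge1+\nu(T-\mathbb E_1Z-1),$$

which gives $\mathbb E_1Z\ge\nu T/2$.

Take $\epsilon=\min\{\epsilon_0,\nu/\sqrt{8\kappa}\}\,T^{-1/2}$. The relative entropy of the full history is at most $\kappa\epsilon^2T\le\nu^2/8$. The total variation distance is therefore at most $\nu/4$, and

$$\mathbb E_1Z_1+\mathbb E_2Z_2\ge\mathbb E_1Z-\nu T/4\ge\nu T/4.$$

By (13), $\max\{R_1,R_2\}\ge\epsilon\nu T/16-2\ge c\sqrt T-2$. □

### C.3 Completing the proofs of Theorem 1 and Corollary 1

At most $n$ tasks are completed per step, which gives the first bound of Theorem 1(i). Proposition 4 gives the second.

Suppose $k>\ell(G)$. If $G$ is not a cycle, Fact 1 gives $\Delta=O(N^3)$. If $G$ is a cycle, its vacancies rule out rotations, and Fact 1(b) gives the same bound. Proposition 5 then gives the third bound of (i). Parts (ii) and (iii) are Propositions 6 and 7, whose hypotheses differ only by exchanging robots 1 and 2.

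Part (i) gives the upper bounds on $\alpha(k,\ell)$. For $k>\ell$, part (iii) gives the matching lower bound. For $k\le\ell$, use part (ii) with $T=\lfloor\frac12p^{-(n-6)}\rfloor$ and let $n\to\infty$. Then $H=1$ and $N=k+O(\log T)$, so every polynomial in $N$ and $H$ is $T^{o(1)}$. This rules out every exponent below $1$ when $k=0$, and every exponent below $2/3$ when $1\le k\le\ell$. All the lower-bound instances are grid maps. □
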